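# A Trichotomy for the Cost of Batching in Linear Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many extra samples a fixed number of batches costs in fixed-confidence pure exploration with Gaussian linear bandits. The setting includes best arm, top-$m$, thresholding and transductive identification. Let $L=\log(1/\delta)$, and allow $B\ge2$ batches in expectation, plus a vanishing slack. The best sample complexity that one algorithm can guarantee at almost every instance exceeds the asymptotic bound $T^*L$ by a term of order $L^{\gamma}(\log L)^{1-\gamma}$, where

$$\gamma=\frac1{2^{B-1}},\qquad \gamma=\frac3{2^{B}+1},\qquad\text{or}\qquad \gamma=\frac2{2^{B-1}+1}.$$

In the first case our bounds differ by an arbitrarily slowly growing factor. In the other two they match up to constants. A condition on the arms and the question, independent of $B$, decides which case holds. All three occur, and the last is typical for many random arms. We also determine, up to an additive constant, how many batches are needed to reach a prescribed second-order term.

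## 1 Introduction

In pure exploration, a learner pulls arms to answer a question about their unknown means and must be right with probability at least $1-\delta$. The basic example is best arm identification (BAI). We consider Gaussian linear bandits: arm $i\in[n]$ has a known feature $x_i\in\mathbb R^d$, and a pull returns an independent $\mathcal N(x_i^\top\theta,1)$ sample. The ordinary multi-armed bandit is the case $x_i=e_i$. Throughout,

$$L=\log(1/\delta),\qquad \ell=\log L .$$

The number $N_\delta$ of pulls of any correct algorithm satisfies $\mathbb E_\theta[N_\delta]\ge T^*(\theta)L-O(1)$, where $T^*$ is the characteristic time. Fully sequential algorithms attain this bound to first order [6, 10, 12].

When feedback is slow, pulls must be submitted in batches. Jin, Yang, Tang, Xiao and Xu [13] proved that three batches in expectation attain the first-order bound for BAI with independent arms. They noted that no batch lower bound was known as $\delta\to0$. They also asked whether constantly many batches can be made competitive with a sequential algorithm. Since the first-order term does not detect batching, we study the *excess*

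$$\mathcal E_\delta(\theta)=\mathbb E_\theta[N_\delta]-T^*(\theta)L .$$

> *How small can the excess be with $B$ batches?*

For a single data stream, the theory of multistage tests says that each stage roughly takes the square root of the remaining work [3, 4]. A bandit has a further difficulty. Its first batch is chosen before the optimal allocation is known, and may be spent on arms that this allocation does not use.

> *How does the cost of batching depend on the geometry of the arms?*

We answer both questions. Every problem in our class has a *pilot index* $p\in\{1,2,\infty\}$ (Definition 3.2). Put

$$\gamma_B=\frac{p+1}{p\,2^{B-1}+1}\quad(\gamma_B=2^{1-B}\text{ if }p=\infty),\qquad \psi_B=L^{\gamma_B}\,\ell^{\,1-\gamma_B}.\tag{1}$$

Our **main contributions** are the following.

- We give an algorithm, Root-BPE, that is correct for every $\delta$ and uses at most $B+1/L$ batches in expectation for small $\delta$. It is asymptotically optimal at every instance, already for $B=2$. Its excess is $O(\psi_B)$ at almost every instance, with an arbitrarily slowly growing extra factor when $p=\infty$ (Theorems 3.4 and 3.5).
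- No algorithm with this batch budget has excess $o(\psi_B)$ almost everywhere. Any polynomial improvement requires a whole additional batch (Theorem 4.1).
- All three values of $p$ occur (Theorem 4.3). Thus the square-root law fails for linear bandits, and exactly two other laws can replace it.
- Excess $O(\chi)$ takes $\log_2(\log L/\log\chi)+O(1)$ batches, for $\ell^4\le\chi\le\sqrt L$ (Corollary 4.2). In particular, no constant number of batches matches sequential sampling at second order.

**Table 1.** The exponent of the optimal excess.

| Index | $\gamma_B$ | $B=2$ | $B=3$ | $B=4$ | Example |
|---|---|---|---|---|---|
| $p=\infty$ | $1/2^{B-1}$ | $1/2$ | $1/4$ | $1/8$ | Independent arms |
| $p=2$ | $3/(2^B+1)$ | $3/5$ | $1/3$ | $3/17$ | Three arms and three items in $\mathbb R^2$ |
| $p=1$ | $2/(2^{B-1}+1)$ | $2/3$ | $2/5$ | $2/9$ | BAI with many random arms |

## 2 Related Work

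**Batched identification.** Agarwal et al. [1], Tao et al. [20] and Jin, Zhang and Zhou [14] study the rounds needed to come within constant or logarithmic factors of the optimal sample complexity. Tuynman and Degenne [21] prove instance-dependent batch lower bounds for general pure exploration, which vanish as $\delta\to0$. The closest bandit result is Tri-BBAI [13], which guarantees excess $o(L)$ for independent arms from an exponential family. We keep its outline of a pilot, a plug-in allocation, a test and a fallback. The use of a pilot to choose a design goes back at least to Kiefer and Sacks [15]. Ren et al. [18] study batched linear bandits under the regret criterion.

**Linear pure exploration.** Linear and transductive BAI were studied by Soare et al. [19] and Fiez et al. [9], and asymptotically optimal sequential algorithms appear in [6, 12]. For Track-and-Stop on general structured problems with bounded means, Poiani et al. [17] prove a finite-confidence bound whose excess is of order $L^{3/4}$ up to logarithms.

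**Multistage tests.** Lorden [16] studied the efficiency of three-stage tests. Bartroff [2, 3, 4] developed the second-order theory for a single data stream, where stage sizes follow the iterates of $a\mapsto\sqrt{a\log a}$. That schedule is his idea, and Stages II–III and Lemmas C.2–C.3 below adapt it. The first row of Table 1 is the bandit form of this square-root law. Our main novelty is the other two rows and the proof that the list is complete. These arise from the choice of arms, which has no counterpart for a single stream.

## 3 Achieving the Optimal Excess with $B$ Batches

### 3.1 Reward Model and Pilot Index

The arms span $\mathbb R^d$. The question is specified by finitely many *cells*, at least two. These are disjoint, nonempty, open convex polyhedra whose closures cover $\mathbb R^d$. An *instance* is a point $\theta$ of a cell, and the learner must name that cell. We write the cell under discussion as

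$$\{\theta:\Delta_j(\theta)>0\text{ for all }j\in[J]\},\qquad \Delta_j(\theta)=y_j^\top\theta-b_j,\quad y_j\neq0 .$$

**Assumption 3.1.** For each cell, any set of arms whose span contains $y_1,\dots,y_J$ spans $\mathbb R^d$.

This holds for BAI and top-$m$ identification with any distinct arms: a span containing all differences of arms and one arm contains every arm. It also holds whenever the $y_j$ span $\mathbb R^d$. That covers thresholding, and transductive BAI over any finite set of items whose differences span $\mathbb R^d$.

An algorithm may be randomized, and chooses each batch using the rewards of earlier batches. Let $R_\delta$ be its number of batches. It is *$\delta$-correct* if, at every instance, it stops almost surely and errs with probability at most $\delta$.

For an *allocation* $w\in\mathbb R_+^n$, let

$$|w|=\sum_iw_i,\qquad A(w)=\sum_iw_ix_ix_i^\top,\qquad f_j(w)=y_j^\top A(w)^{-1}y_j .$$

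Call $w$ *feasible* for $\theta$ if $\frac12\|\theta-\lambda\|^2_{A(w)}\ge1$ for every $\lambda$ outside the cell of $\theta$. Feasibility puts each $y_j$ in the range of $A(w)$, since otherwise one could leave the cell along the kernel. By Assumption 3.1, feasibility is therefore equivalent to

$$A(w)\succ0\quad\text{and}\quad f_j(w)\le\Delta_j(\theta)^2/2\ \text{ for all }j.\tag{2}$$

The characteristic time is $T^*(\theta)=\min\{|w|:w\text{ feasible for }\theta\}$. The cost of forcing weight $\eta$ onto arm $i$ is

$$W_i(\theta,\eta)=\min\{|w|:w\text{ feasible for }\theta,\ w_i\ge\eta\}-T^*(\theta).$$

At $\theta$, we call arm $i$

- *useful* if $W_i(\theta,\eta)=0$ for some $\eta>0$;
- *costly* if $\inf_{\eta>0}W_i(\theta,\eta)/\eta>0$;
- *marginal* otherwise.

**Definition 3.2 (Pilot Index).** Let $I_\infty$ be the set of arms that are useful at almost every instance. Let $I_2$ be the set of arms that are useful or marginal at almost every instance, and let $I_1=[n]$. The pilot index is the largest $p\in\{1,2,\infty\}$ such that the arms in $I_p$ span $\mathbb R^d$.

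The next lemma is the source of the trichotomy. Outside a null set, the cost of a marginal arm is exactly quadratic. We use the convention $\eta^\infty=0$.

**Lemma 3.3.** There is an open set $\mathcal G$ of instances, with null complement, on which $T^*$ is $C^2$ and the following hold.

**(a)** If arm $i$ is not useful at $\theta\in\mathcal G$, then $W_i(\theta,\eta)\ge c(\theta)\eta^2$ for $0<\eta\le1$, where $c(\theta)>0$.

**(b)** Each point of $\mathcal G$ lies in an open ball $U$, with $\overline U\subset\mathcal G$, that has a constant $C_U>1$ and maps $F_\eta:U\to\mathbb R^n_+$, $0<\eta\le1/C_U$, such that for all $\nu,\nu'\in U$:

1. $F_\eta(\nu)$ is feasible for $\nu$, and the least eigenvalue of $A(F_\eta(\nu))$ is at least $1/C_U$;
2. $F_{\eta,i}(\nu)\ge\eta$ for $i\in I_p$, and $|F_\eta(\nu)|\le T^*(\nu)+C_U\eta^p$;
3. $F_{\eta,i}(\nu)\le e^{C_U\|\nu-\nu'\|}F_{\eta,i}(\nu')$ for all $i$.

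### 3.2 The Proposed Algorithm

Fix a countable list of such balls covering $\mathcal G$. Give each ball a sufficiently large constant $K$, chosen in Appendix B.2. The list depends on neither $\theta$ nor $\delta$. Let $w^*(\nu)$ be the optimal allocation selected in Appendix D.1.

The algorithm has parameters $B\ge2$ and $\eta\in(0,1)$. Define

$$s_r=\frac{\ell}{L}\Big(\frac{L}{\eta\ell}\Big)^{2^{1-r}},\qquad\text{so that}\qquad s_2=\sqrt{\frac{\ell}{\eta L}},\quad s_{r+1}=\sqrt{\frac{s_r\ell}{L}},\tag{3}$$

$$\beta(t)=\Big(1+\frac1L\Big)\Big(L+\frac d2\log(L+1)+(n+1)\log(t+1)\Big).$$

Let $\bar N=\lceil L^2\rceil$ and $\bar\beta=\beta(n\bar N)=L+O(\ell)$. Write $\mathbf N$ for the vector of pull counts and $\hat\theta_r$ for the least-squares estimate from the first $r$ batches. To *top up to* $w$ is to run one batch that raises each $\mathbf N_i$ to $\max\{\mathbf N_i,\lceil w_i\rceil\}$.

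> **Algorithm 1: Repeated-Root Batched Pure Exploration (Root-BPE)**
>
> **Stage I.** Pull each arm in $I_p$ exactly $\lfloor\eta L/2\rfloor$ times. Take the first listed ball $U$ containing the closed ball of radius $1/\ell$ around $\hat\theta_1$, with its $F=F_\eta$ and $K$. If there is none, top up to $(1+1/\ell)\bar\beta\,w^*(\hat\theta_1)$ and go to Stage IV.
>
> **Stage II.** For $r=2,\dots,B-1$, top up to $e^{-Ks_r}\bar\beta\,F(\hat\theta_{r-1})$.
>
> **Stage III.** Top up to $e^{Ks_B}\bar\beta\,F(\hat\theta_{B-1})$.
>
> **Stage IV.** If $\mathbf N/\beta(|\mathbf N|)$ is feasible for the current estimate $\hat\theta$, return the cell of $\hat\theta$. After the $k$-th failure of this test, top up every arm to $2^k\bar N$ and test again.
>
> If an instruction in Stages I–III is undefined or would take an arm past $\bar N$ pulls, go directly to Stage IV. An undefined test counts as a failure.

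**Stage I: Pilot.** The first batch uses a spanning set of arms that is cheap at almost every instance.

**Purpose.** The pilot wastes $O(L\eta^p)$ pulls and predicts the allocation to relative accuracy $O(s_2)$.

**Stage II: Approaching the target from below.** Each batch stops short of the predicted allocation by more than the prediction error.

**Purpose.** Pulls cannot be taken back. Stopping short keeps them inside the final allocation, while each small batch moves the estimate less than the previous one.

**Stage III: Crossing the target.** The last planned batch overshoots by $O(Ls_B)$ pulls.

**Purpose.** The test now succeeds with high probability. Balancing $L\eta^p$ against $Ls_B$ gives (1).

**Stage IV: Test and fallback.** The test is a generalized likelihood ratio rule [5, 10].

**Purpose.** It guarantees correctness even when the earlier predictions fail.

### 3.3 Theoretical Guarantees of Root-BPE

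**Theorem 3.4 (Correctness).** Root-BPE is $\delta$-correct for every $\delta\in(0,1)$.

**Theorem 3.5 (Sample and Batch Complexity).** Fix $B\ge2$. If $p<\infty$, let $\eta=(\ell/L)^{(1-\gamma_B)/p}$. If $p=\infty$, let $\eta=1/\omega$, where $\omega=\omega(\delta)\le\ell$ tends to infinity arbitrarily slowly.

At every instance, $\mathbb E_\theta[R_\delta]\le B+1/L$ for all small $\delta$, and $\mathcal E_\delta(\theta)=o(L)$. At every $\theta\in\mathcal G$,

$$\mathcal E_\delta(\theta)=\begin{cases}O(\psi_B),&p\in\{1,2\},\\ O(\omega\psi_B),&p=\infty.\end{cases}$$

**Remark 3.6.** For $B\ge3$ the slack $1/L$ can be removed. Run the $(B-1)$-batch version with probability $2/L$. The expected number of batches becomes at most $B$, and the excess changes by $o(1)$.

## 4 Matching Lower Bounds and the Three Regimes

The lower bounds assume only pointwise guarantees, whose constants may depend arbitrarily on the instance.

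**Theorem 4.1 (Lower Bound).** Fix $B\ge2$ and any family of $\delta$-correct algorithms.

**(a)** It is impossible that almost every instance satisfies both $\mathbb E_\theta[R_\delta]\le B+1/L$ for all small $\delta$ and $\mathcal E_\delta(\theta)=o(\psi_B)$.

**(b)** Suppose $\mathcal E_\delta(\theta)=O(L^{\gamma'})$ almost everywhere, where $0\le\gamma'<\gamma_B$. Then $\limsup_{\delta\to0}\mathbb E_\theta[R_\delta]\ge B+1$ on a set of positive measure.

The proof compares three instances. At the first, the pilot arms are wasteful, so the pilot must be small. The other two are too close for this pilot to distinguish, but have different characteristic times. The second batch must therefore overshoot at one or fall well short at the other. Each later batch can only take a square root of the shortfall.

**Corollary 4.2.** Let $\ell^4\le\chi(\delta)\le\sqrt L$ and $b=\log_2(\log L/\log\chi)$. Root-BPE can achieve excess $O(\chi)$ almost everywhere with at most $b+4+o(1)$ expected batches. Every $\delta$-correct family with excess $O(\chi)$ almost everywhere uses at least $b-o(1)$ expected batches on a set of positive measure.

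For example, excess $O(\ell^4)$ takes $(1+o(1))\log_2\log\log(1/\delta)$ batches.

**Theorem 4.3 (All Three Regimes Occur).**

1. If $d=n$ and $x_i=e_i$, then $p=\infty$.
2. BAI with arms $(1,0),(0,1),(-1,-1)$ has $p=1$.
3. Identifying the best of the items $(0,0),(2,0),(2,1)$ using the arms $(1,0),(0,1),(1,1)/\sqrt2$ has $p=2$.
4. Fix $d\ge2$ and draw the arms independently and uniformly from the unit sphere. Then BAI has $p=1$ with probability tending to one as $n\to\infty$.

**Remark 4.4.** Since $2/(2^B+1)<2^{1-B}$, one extra batch always more than compensates, in the exponent, for unfavorable geometry.

## 5 Conclusion, Limitations, and Future Work

For the problems considered here, the cost of batching follows one of three laws. The law is determined by whether the cheapest pilot has zero, quadratic or linear cost.

The results assume Gaussian noise and are asymptotic in $\delta$ for a fixed problem. We do not determine leading constants or their dependence on $n$ and $d$. Outside $\mathcal G$ we prove only first-order optimality. The maps $F_\eta$ come from semialgebraic selection, and we make no claim about computational efficiency.

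It would be interesting to classify problems with nonconvex answer regions, or without Assumption 3.1. Optimal designs can then be singular, and other exponents may appear.

---

## Notations

We write $T=T^*(\theta)$, $N=N_\delta$ and $R=R_\delta$, and $z_\pm=\max\{\pm z,0\}$. Positive constants $c,C$ do not depend on $\delta$ and may change between occurrences. Except in the proof of correctness, $\delta$ is sufficiently small. For $p<\infty$ and $B\ge2$, (1) gives

$$\sigma_B:=2^{B-2}\gamma_B=\frac12+\frac{1-\gamma_B}{2p}\in\Big(\frac12,1\Big).\tag{4}$$

Also $\gamma_1=1$ for every $p$.

## A Optimality Conditions for $w^*$ and $T^*$

The feasible set is closed and convex, so the minima defining $T^*$ and $W_i$ are attained. If $w$ is feasible for $\theta$ and $\theta'$ is in the same cell, then $w\cdot\max_j(\Delta_j(\theta)/\Delta_j(\theta'))^2$ is feasible for $\theta'$. Hence $T^*$ is locally Lipschitz. Since $f_j(w)\ge c/|w|$, we also have $T^*(\theta)\ge c\,\Delta_j(\theta)^{-2}$ for all $j$.

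**Lemma A.1.** Let $w^*$ be feasible and $u_j=A(w^*)^{-1}y_j$. Then $w^*$ is optimal if and only if there are $\alpha_j\ge0$, vanishing on the slack constraints in (2), such that

$$\kappa_i:=\sum_j\alpha_j(x_i^\top u_j)^2\le1,\qquad\text{with equality if }w_i^*>0 .$$

In that case $\sum_j\alpha_j\Delta_j^2/2=T$, and every allocation $w$ with $A(w)\succ0$ satisfies

$$|w|-T=\sum_i(1-\kappa_i)w_i+\sum_j\alpha_j\|A(w)u_j-y_j\|^2_{A(w)^{-1}}+\sum_j\alpha_j\Big(\frac{\Delta_j^2}2-f_j(w)\Big).\tag{5}$$

*Proof.* These are the KKT conditions of a smooth convex program satisfying Slater's condition. They give $T=\sum_iw_i^*\kappa_i=\sum_j\alpha_jy_j^\top u_j=\sum_j\alpha_j\Delta_j^2/2$. Expanding the squares, the middle sum in (5) equals $\sum_i\kappa_iw_i-2T+\sum_j\alpha_jf_j(w)$. Substitution proves (5). ∎

For feasible $w$, all terms on the right of (5) are nonnegative. In particular, an arm with $\kappa_i<1$ is costly.

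## B Proof of Theorems in Section 3

We regard the successive rewards of each arm as drawn in advance.

### B.1 Proof of Theorem 3.4

A wrong answer at count vector $\mathbf N$ implies $\frac12\|\hat\theta-\theta\|^2_{A(\mathbf N)}\ge\beta(|\mathbf N|)$. For each fixed $\mathbf N$ with $A(\mathbf N)\succ0$, the squared norm has the $\chi^2_d$ distribution. A Chernoff bound with parameter $L/(L+1)$ gives

$$\mathbb P\big(\chi_d^2/2\ge\beta(t)\big)\le(L+1)^{d/2}e^{-L\beta(t)/(L+1)}=\delta(t+1)^{-(n+1)}.$$

At most $(t+1)^{n-1}$ count vectors have total $t$. Summing over $t\ge1$ bounds the error probability by $\delta$.

Suppose every arm has $t$ pulls and $t/\beta(nt)$ is large enough, depending on $\theta$. Then the test can fail only if $\|\hat\theta-\theta\|>c$, so

$$\mathbb P_\theta(\text{the test fails with }t\text{ pulls per arm})\le Ce^{-ct}.\tag{6}$$

Hence the algorithm stops almost surely. ∎

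### B.2 Proof of Theorem 3.5

We use the following lemma, in which $B$ may depend on $\delta$.

**Lemma B.1.** Suppose $\eta\to0$, $\eta\ge\ell^4/L$ and $Ls_B\ge4\ell$. At every instance, $\mathbb E_\theta R\le B+1/L$ and $\mathcal E_\delta(\theta)=o(L)$. At every $\theta\in\mathcal G$, $\mathcal E_\delta(\theta)=O(L\eta^p+Ls_B)$.

The parameters of Theorem 3.5 satisfy these conditions. If $p<\infty$, then (3) and (4) give $L\eta^p=Ls_B=\psi_B$. If $p=\infty$, then $Ls_B\le\omega\psi_B$. This proves the theorem. ∎

*Proof of Lemma B.1.* **A good event.** Let $G$ be the event that, for every arm, every block of $t$ consecutive noise variables among its first $\bar N$ has sum at most $6\sqrt{t\ell}$ in absolute value. A union bound gives $\mathbb P(G^c)=O(L^{-14})$.

Call $\sum x_i\cdot(\text{noise})$ the *score* of a group of pulls. On $G$, any run of consecutive batches before Stage IV with $t$ pulls has a score of norm at most $C\sqrt{t\ell}$. In particular,

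$$\|\hat\theta_1-\theta\|\le Cs_2=o(1/\ell).\tag{7}$$

We show below that the first test succeeds on $G$. By (6), the expected number of fallback batches is then $O(L^{-14})$, and

$$\mathbb E[N\mathbf 1_{G^c}]\le2n\bar N\,\mathbb P(G^c)+\sum_{k\ge1}n2^{k+1}\bar N\,Ce^{-c2^k\bar N}=o(1).$$

It therefore remains to analyze the algorithm on $G$.

**Instances outside $\mathcal G$.** By (7), no listed ball qualifies. The allocation $w^*(\hat\theta_1)$ is bounded, and twice this allocation is feasible for $\theta$. By compactness, the design matrix after the second batch has least eigenvalue at least $cL$. Thus $\|\hat\theta_2-\hat\theta_1\|=o(1/\ell)$. By (2), $(1+1/\ell)w^*(\hat\theta_1)$ is feasible for $\hat\theta_2$. The test succeeds after $(T+o(1))L$ pulls.

**Tracking for $\theta\in\mathcal G$.** By (7), the algorithm selects the first listed ball $U$ containing $\theta$, which is not random. In this step, constants $c,C$ depend on $U$ but not on $K$ or $\theta$. Since $Ls_B\ge4\ell$, we have $s_{r+1}\le s_r/2$ for $2\le r<B$. We prove by induction, for $2\le r\le B$:

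- (i) the counts after batch $r$ equal its rounded target;
- (ii) $\|\hat\theta_r-\theta\|\le C\sqrt{\ell/L}$;
- (iii) $C_U\|\hat\theta_r-\hat\theta_{r-1}\|\le Ks_r/4$.

Let $A_r$ be the design matrix after batch $r$. Statement (i) gives at most $CL$ pulls in total and least eigenvalue of $A_r$ at least $cL$. So (i) implies (ii). It also shows that the cap $\bar N$ is not reached and the estimates stay in $U$.

For $r=2$, the target exceeds the pilot because $F_i\ge\eta$ on $I_p$, which gives (i). Statement (iii) follows from (7) and (ii) if $K$ is large.

Assume the statements for some $r<B$. By (iii) and Lemma 3.3(b), in each nonzero coordinate the logarithm of the ratio of the next target to the current one lies in

$$\big[Ks_r-Ks_{r+1}-Ks_r/4,\ Ks_r+Ks_{r+1}+Ks_r/4\big]\subset[0,2Ks_r].$$

This proves (i) for $r+1$, and shows that batch $r+1$ has size $t\le CKLs_r\le L$. If $\zeta$ is its score, then

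$$\hat\theta_{r+1}-\hat\theta_r=A_{r+1}^{-1}\big(\zeta-(A_{r+1}-A_r)(\hat\theta_r-\theta)\big).$$

The norm of this vector is at most $\frac CL\big(\sqrt{t\ell}+t\sqrt{\ell/L}\big)\le C\sqrt K\,s_{r+1}$. Choosing $K$ large in terms of $U$ gives (iii) and completes the induction.

After batch $B$ we have $\mathbf N\ge e^{Ks_B}\bar\beta F(\hat\theta_{B-1})\ge\bar\beta F(\hat\theta_B)$. So the test succeeds, and

$$N\le n+e^{Ks_B}\bar\beta\,\big(T^*(\hat\theta_{B-1})+C_U\eta^p\big)\quad\text{on }G.\tag{8}$$

**The expected cost.** We claim that

$$\mathbb E\big[(T^*(\hat\theta_{B-1})-T)\mathbf 1_G\big]=O(s_B).\tag{9}$$

For $B=2$ this follows from (7). Let $B\ge3$. By (ii), the second-order Taylor remainder is $O(\ell/L)=O(s_B)$. It suffices to show $\mathbb E[(\hat\theta_{B-1}-\theta)\mathbf 1_G]=O(s_B)$.

The matrix $\bar A=\bar\beta A(F(\theta))$ is deterministic. By (i)–(iii), $\|A_{B-1}-\bar A\|=O\big(L(s_{B-1}+\sqrt{\ell/L})\big)$ on $G$. Let $S$ be the score of all pulls in Stages I–II. On $G$,

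$$\hat\theta_{B-1}-\theta=A_{B-1}^{-1}S=\bar A^{-1}S+O\Big(\big(s_{B-1}+\sqrt{\ell/L}\big)\sqrt{\ell/L}\Big)=\bar A^{-1}S+O(s_B).$$

The score $S$ is a martingale stopped after at most $n\bar N$ pulls, so $\mathbb ES=0$ and $\mathbb E\|S\|^2=O(L^2)$. Therefore $\|\mathbb E[S\mathbf 1_G]\|=\|\mathbb E[S\mathbf 1_{G^c}]\|=o(1)$ by Cauchy–Schwarz. This proves (9). Together with (8) and $\bar\beta=L+O(\ell)$, it proves the lemma. ∎

## C Proof of Theorems in Section 4

Fix $\theta\in\mathcal G$, with the multipliers selected in Appendix D.1. For each $j$ with $\alpha_j>0$, put

$$\lambda^j=\theta-2u_j/\Delta_j,\qquad q_j=\alpha_j\Delta_j^2/(2T).$$

Only these indices are used for the likelihood ratios below. By Lemma A.1,

$$\Delta_j(\lambda^j)=0,\qquad\sum_jq_j=1,\qquad\sum_jq_j\,\tfrac12\big(x_i^\top(\theta-\lambda^j)\big)^2=\kappa_i/T\le1/T.\tag{10}$$

Let $\mathcal F_r$ contain the internal randomness and the first $r$ batches, with empty batches after stopping. Let $t_r$ be the total number of pulls in these batches; it is $\mathcal F_{r-1}$-measurable. Let $\Lambda^j_r$ be the log-likelihood ratio of $\theta$ to $\lambda^j$, and define the *deficit* $D_r^j=L-\Lambda_r^j$. Under $\mathbb P_\theta$ and given $\mathcal F_r$,

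$$D^j_{r+1}\sim\mathcal N(D_r^j-h,\,2h)\quad\text{for an }\mathcal F_r\text{-measurable }h\ge0.\tag{11}$$

The next three lemmas concern a $\delta$-correct algorithm with $\mathcal E_\delta(\theta)\le\xi$, where $1\le\xi\le L$. Their constants are uniform on compact subsets of $\mathcal G$.

**Lemma C.1.** For all $r,j$ and $z>0$:

- (a) $\mathbb P_\theta(R\le r,\ D^j_r\ge z)\le e^{-z}+\delta$;
- (b) $\mathbb E_\theta[\mathbf N]/(L-3)$ is feasible for $\theta$, where $\mathbf N$ is the final count vector;
- (c) $X:=\sup_{r,j}\mathbb E_\theta(D_r^j)_-\le C\xi$;
- (d) $\mathbb E_\theta|N-TL|\le C(\sqrt L+\xi)$;
- (e) $\mathbb P_\theta\big(t_r\le T(L-2z),\ \max_jD_r^j<z\big)\le CL/z^2$.

**Lemma C.2.** Let $0<\epsilon\le1/4$, let $k\ge0$ be an integer, and suppose $a_k:=\epsilon^2a^{2^{-k}}\ge1$. Then

$$\mathbb P_\theta(D_r^j\ge a,\ R\le r+k)\le k\Big(\epsilon+\frac{X+16}{a_k}\Big)+e^{-a_k}+\delta .$$

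**Lemma C.3.** Fix an integer $k\ge1$ and $c_0\in(0,1]$. Suppose $a\ge L^{c_0}$, $\mathbb P_\theta(D_r^j\ge a)\ge c_0$ and $\mathbb P_\theta(R>r+k)\le L^{-c_0}$. Then $X\ge c\,\ell\,(a/\ell)^{2^{-k}}$, where $c$ depends only on $k$ and $c_0$.

### C.1 Proof of Theorem 4.1

**Step 1: Choosing the instances.** Let $I=I_2$ if $p=1$, $I=I_\infty$ if $p=2$, and $I=\emptyset$ if $p=\infty$. The arms in $I$ do not span $\mathbb R^d$. Fix a cell. By Assumption 3.1, there is a unit vector $v$ orthogonal to these arms with $y_j^\top v\ne0$ for some $j$.

Every line through the cell in direction $v$ reaches its boundary, where $T^*$ diverges. Since $T^*$ is locally Lipschitz, $\partial_vT^*$ cannot vanish almost everywhere. After possibly replacing $v$ by $-v$, there is a ball in $\mathcal G$ on which $\partial_vT^*\ge c_1>0$. Inside it choose closed balls $O$ and $U$ with $\max_OT^*<\min_UT^*$.

Suppose that (a) or (b) fails, and work along a fixed sequence $\delta\to0$. Among the instances at which the assumed excess bound holds, choose:

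- a point $\theta_0\in O$;
- if $p<\infty$, for each $i\notin I$, a point $\theta_i\in\mathcal G$ with $W_i(\theta_i,\eta)\ge c\eta^p$ for $\eta\le1$.

The points $\theta_i$ exist by Definition 3.2 and Lemma 3.3(a).

By Egorov's theorem and countable additivity, there is a set $\mathcal K\subset U$ of positive measure on which the assumed bounds are uniform. Let $\xi$ be one plus the supremum of $(\mathcal E_\delta)_+$ over $\mathcal K$ and the chosen points. For small $\delta$ in our sequence we then have:

- in case (a), $\xi=o(\psi_B)$ and $\mathbb E_\theta R\le B+1/L$ on $\mathcal K$;
- in case (b), $\xi=O(L^{\gamma'})$ and $\mathbb E_\theta R\le B+1-c$ on $\mathcal K$.

Translations are continuous in $L^1(\mathbb R^d)$. Hence, for all small $\rho,\rho'$,

$$\text{there is }\theta\text{ with }\ \theta,\ \theta-\rho v,\ \theta-\rho'v\in\mathcal K.\tag{12}$$

**Step 2: The first batch.** The law of the first batch's pull counts does not depend on the instance. Fix $T^*(\theta_0)<\bar T<\min_UT^*$. Lemma C.1(d) at $\theta_0$ gives $\mathbb P(t_1>\bar TL)\le L^{-c}$. By Lemma C.1(e),

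$$\mathbb P_\theta\big(\max_jD_1^j\ge cL\big)\ge1-L^{-c}\qquad(\theta\in\mathcal K).\tag{13}$$

Now let $p<\infty$. Let $V$ be the sum of $(x_i^\top v)^2$ over the pulls of the first batch. Only arms outside $I$ contribute. For such an arm, Lemma C.1(b) at $\theta_i$ gives a feasible allocation $w=\mathbb E_{\theta_i}[\mathbf N]/(L-3)$ with $|w|-T^*(\theta_i)\le C\xi/L$. Thus $w_i\le C(\xi/L)^{1/p}$, and

$$\mathbb EV\le CL(\xi/L)^{1/p}.\tag{14}$$

**Step 3: The second batch.** Suppose $\theta$ and $\theta'=\theta-\rho v$ lie in $\mathcal K$, with $\rho>0$. Put $\tau=(T^*(\theta')+c_1\rho/2)L$, so that $\tau\le(T^*(\theta)-c_1\rho/2)L$. Lemma C.1(d) and (e) give

$$\mathbb P_{\theta'}(t_2>\tau)\le\frac{C(\sqrt L+\xi)}{\rho L},\tag{15}$$

$$\mathbb P_\theta\big(t_2\le\tau,\ \max_jD_2^j<c\rho L\big)\le\frac C{\rho^2L}.\tag{16}$$

Given $\mathcal F_0$, the likelihood ratio between $\theta$ and $\theta'$ for the first batch has second moment $e^{\rho^2V}$. By Cauchy–Schwarz, for every $E\in\mathcal F_1$ and $\bar V>0$,

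$$\mathbb P_\theta(E,\ V\le\bar V)^2\le e^{\rho^2\bar V}\,\mathbb P_{\theta'}(E).\tag{17}$$

The same holds with $\theta$ and $\theta'$ exchanged. Recall that $t_2$ is $\mathcal F_1$-measurable.

**Step 4: A polynomial lower bound.** Let $m\ge1$ be an integer, and suppose $\xi=O(L^{\gamma'})$ with $0\le\gamma'<\gamma_m$. Set $\rho_m=L^{\sigma_m-1}$ if $p<\infty$ and $m\ge2$, and $\rho_m=0$ otherwise. We claim that

$$\mathbb P_\theta(R\le m)\le L^{-c}\quad\text{whenever }\theta,\ \theta-\rho_mv\in\mathcal K.\tag{18}$$

If $p=\infty$ or $m=1$, take $r=1$ and $a=cL$. By (13), $\max_jD^j_r\ge a$ with probability at least $1-L^{-c}$.

Otherwise, use Step 3 with $\rho=\rho_m$ and $\bar V=\rho^{-2}=L^{1-(1-\gamma_m)/p}$. By (14), $\mathbb P(V>\bar V)\le L^{-c}$. Since $\sigma_m>\max\{1/2,\gamma'\}$, the right sides of (15) and (16) are at most $L^{-c}$. Then (17) gives $\mathbb P_\theta(t_2>\tau)\le L^{-c}$. So the same conclusion holds with $r=2$ and $a=cL^{\sigma_m}$.

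In both cases, $k=m-r$ satisfies $a^{2^{-k}}\asymp L^{\gamma_m}$. Apply Lemma C.2 with $\epsilon=L^{-(\gamma_m-\gamma')/3}$ and sum over $j$. This proves (18).

Taking $m=B$ and using (12) gives $\sup_{\mathcal K}\mathbb E_\theta R\ge B+1-o(1)$. This contradiction proves (b).

**Step 5: The sharp lower bound.** In case (a), we have $\xi\le\psi_B\le L^{\gamma'}$ for some $\gamma'<\gamma_{B-1}$. If $\theta$ and $\theta-\rho_{B-1}v$ lie in $\mathcal K$, then (18) gives

$$\mathbb P_\theta(R>B)\le\mathbb E_\theta R-B+B\,\mathbb P_\theta(R<B)\le L^{-c}.\tag{19}$$

We show that $\xi\ge c\psi_B$, which contradicts $\xi=o(\psi_B)$.

*Case $p=\infty$.* By (13), some $j$ has $\mathbb P_\theta(D_1^j\ge cL)\ge1/(2J)$. Lemma C.3 with $r=1$ and $k=B-1$ gives $X\ge c\psi_B$. Hence $\xi\ge c\psi_B$ by Lemma C.1(c).

*Case $p<\infty$.* Choose $\bar V=CL(\psi_B/L)^{1/p}$ with $C$ so large that (14) gives $\mathbb P(V\le\bar V)\ge1/2$. For a small constant $\epsilon>0$, let $\rho=\sqrt{\epsilon\ell/\bar V}$. Then

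$$e^{\rho^2\bar V}=L^\epsilon,\qquad\rho L\asymp\ell\,(L/\ell)^{\sigma_B}.$$

By (12), choose $\theta$ so that both Step 3 and (19) apply.

If $B\ge3$, then $\sigma_B>\max\{1/2,\gamma_B\}$. So (15) is at most $L^{-c_2}$ for small $\delta$, with $c_2>0$ independent of $\epsilon$. Take $\epsilon=c_2/2$. By (17), $\mathbb P_\theta(t_2\le\tau)\ge1/2-o(1)$. By (16), some $j$ has $\mathbb P_\theta(D_2^j\ge c\rho L)\ge1/(3J)$. Lemma C.3 with $r=2$ and $k=B-2$ now gives

$$C\xi\ge X\ge c\,\ell\,(L/\ell)^{\sigma_B2^{2-B}}=c\,\psi_B .$$

If $B=2$, then (16), (19) and Lemma C.1(a) give $\mathbb P_\theta(t_2\le\tau)\le L^{-c_2}$, again with $c_2$ independent of $\epsilon$. Take $\epsilon=c_2/2$ and use (17) with the instances exchanged. This gives $\mathbb P_{\theta'}(t_2>\tau)\ge1/3$. By (15), $\sqrt L+\xi\ge c\rho L\ge c\psi_2$. Since $\sqrt L=o(\psi_2)$, we get $\xi\ge c\psi_2$. ∎

### C.2 Proof of Corollary 4.2

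For the upper bound, take $\eta=\chi/L$ and $B=\lceil b\rceil+3$. Then $L\le L/(\eta\ell)\le L^2$ and $\frac{\log\chi}{8\ell}\le2^{1-B}\le\frac{\log\chi}{4\ell}$. Hence $\ell\chi^{1/8}\le Ls_B\le\ell\sqrt\chi\le\chi$, and Lemma B.1 applies.

For the lower bound, the proof of (13) uses only the excess bounds at $\theta_0$ and $\theta$. So (13) holds at almost every $\theta\in U$, with $X=O(\chi)$. Apply Lemma C.2 with $r=1$, $a=cL$, $\epsilon=1/\ell$ and $k=\lfloor b\rfloor-1$. Then $a_k\ge c\chi^2/\ell^2$, so $\mathbb P_\theta(R\le\lfloor b\rfloor)=O(b/\ell)$. Since $b=O(\log\ell)$, it follows that $\mathbb E_\theta R\ge b-o(1)$. ∎

### C.3 Proof of Theorem 4.3

We use a form of Elfving's criterion [8].

**Lemma C.4.** Suppose a cell has a boundary point at which only $\Delta_j$ vanishes. Let $z$ be an allocation with $A(z)\succ0$, and let $u=A(z)^{-1}y_j$. Suppose $|x_i^\top u|=1$ on the support of $z$ and $|x_i^\top u|<1$ off it. Then every arm off the support is costly on a nonempty open set.

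*Proof.* Near the boundary point, scale $z$ so that constraint $j$ in (2) is tight. Every other $f_{j'}$ is then $O(\Delta_j^2)$, so the other constraints are slack. Lemma A.1 holds with one multiplier and $\kappa_i=(x_i^\top u)^2$. ∎

**Part 1.** The condition $A(w)\succ0$ forces all weights to be positive, so every arm is always useful.

**Part 2.** For $y=x_1-x_2$, take $z=(1,1,0)$ and $u=(1,-1)$. Since $x_3^\top u=0$, Lemma C.4 gives $3\notin I_2$. Every permutation of the three arms is induced by an invertible linear map, so $I_2=\emptyset$.

**Part 3.** Let $y=(2,1)$. Up to sign and scale, the normals of the three cells are the three pairs from $\{x_1,x_2,y\}$. Every feasible allocation uses at least two arms.

Suppose an optimal $w$ is supported on two arms $a,b$. Write the third arm as $\phi_ax_a+\phi_bx_b$, and write $y_j=y_{ja}x_a+y_{jb}x_b$. Then $x_a^\top u_j=y_{ja}/w_a$ and $x_b^\top u_j=y_{jb}/w_b$. Since $\kappa_a=\kappa_b=1$, the third arm has

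$$\kappa=\phi_a^2+\phi_b^2+\frac{2\phi_a\phi_b}{w_aw_b}\sum_j\alpha_jy_{ja}y_{jb}.\tag{20}$$

*Arm 1 is always useful.* We have $x_1=-x_2+\sqrt2x_3$ and $y=-x_2+2\sqrt2x_3$. Support $\{2,3\}$ would therefore give $\kappa_1\ge3$ in (20), which is impossible.

*Arm 3 is useful in the two cells with normal $\pm y$.* For support $\{1,2\}$, (20) and $\kappa_3\le1$ force the multiplier of $y$ to vanish. The remaining normal is a coordinate vector, so $\kappa_1$ or $\kappa_2$ is zero. This is a contradiction.

*Arm 3 is marginal in the remaining cell.* There $w^*=(2/\Delta_1^2,2/\Delta_2^2,0)$ satisfies Lemma A.1 with both multipliers positive. By (5), every optimal $w$ has $A(w)=A(w^*)$, and hence $w_3=0$. On the other hand, adding $\eta(-\frac12,-\frac12,1)$ to $w^*$ preserves its total and changes only the off-diagonal entries of $A(w^*)$. Both $f_j$ change by $O(\eta^2)$, so rescaling gives $W_3=O(\eta^2)$.

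*Arm 2 is costly on an open set.* Apply Lemma C.4 to $y$, with $z=(1,0,\sqrt2)$ and $u=(1,\sqrt2-1)$.

Thus $I_\infty=\{1\}$ and $I_2=\{1,3\}$, so $p=2$.

**Part 4.** With probability tending to one, the arms form a $\frac1{10}$-net of the sphere. Let $\Pi=\operatorname{conv}\{x_i\}$ and $\Pi^\pm=\operatorname{conv}\{\pm x_i\}$. The vertices of any proper face of either polytope lie within $\frac1{10}$ of an outer unit normal to that face. So every proper face has diameter at most $\frac15$.

Fix an arm $a$ and an edge $[x_a,x_b]$ of $\Pi$, and put $y=x_a-x_b$. A parameter exposing this edge is a boundary point as required in Lemma C.4. Let the ray through $y$ leave $\Pi^\pm$ at $\pi$, in the relative interior of a face $\Phi$.

If $\Phi$ were not a facet, $y$ would be a positive combination of at most $d-1$ linearly independent vertices of $\Phi$. Almost surely, $y$ has no representation by at most $d-1$ arms other than $x_a-x_b$. But $x_a$ and $-x_b$ are too far apart to share a face. So $\Phi$ is a facet, lying in some hyperplane $\{x:x^\top u=1\}$.

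Write $y$ as a strictly positive combination of the vertices of $\Phi$, and use the coefficients as $z$. Then $A(z)\succ0$ and $A(z)u=y$, so Lemma C.4 applies. Finally, $|x_a^\top\pi|\le\|y\|/2\le\frac1{10}$, whereas $\pm x_a\in\Phi$ would imply $|x_a^\top\pi|\ge\frac45$. So arm $a$ is off the support, and $a\notin I_2$. As $a$ was arbitrary, $p=1$. ∎

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma 3.3

We use the following standard results.

- *Semialgebraic geometry* [7]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finitely many semialgebraic functions on an open set are $C^2$, with locally constant signs in $\{-,0,+\}$, outside a relatively closed null set.
- *Hoffman's bound* [11]. If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most a constant times the largest violation at that point.

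**Selections.** By convexity, some optimal allocation is positive on all useful arms. Select such a $w^*(\theta)$ and its multipliers $\alpha(\theta)$ semialgebraically. Next, we claim that there is $g\in\mathbb R^n$ with

$$\begin{gathered}g_i\ge0\text{ if }w_i^*=0,\qquad g_i\ge1\text{ if }i\text{ is marginal},\\ \nabla f_j(w^*)^\top g\le0\text{ for tight }j,\qquad\textstyle\sum_ig_i\le0.\end{gathered}\tag{21}$$

Fix a marginal arm $i$, and let $w^\eta$ attain $W_i(\theta,\eta)$. The vector $(w^\eta-w^*)/\eta$ satisfies the first condition and has $i$-th coordinate at least one. It satisfies the gradient conditions by convexity of $f_j$. Its coordinates sum to $W_i(\theta,\eta)/\eta$, whose infimum is zero.

So the linear program minimizing $\sum_{i'}g_{i'}$ under these constraints has value at most zero. It either attains its value or is unbounded, and in both cases has a feasible point with nonpositive sum. Adding these points over the marginal arms proves (21). Select $g(\theta)$ semialgebraically.

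Let $\mathcal G$ be an open set with null complement on which $T^*$, $w^*$, $\alpha$, $g$ and the slacks in (2) are $C^2$ with locally constant signs, and the type of each arm is locally constant. On $\mathcal G$, arms in $I_\infty$ are always useful and arms in $I_2$ are never costly.

**Part (a).** Fix $\theta\in\mathcal G$ and let $Y=\operatorname{span}\{y_j:\alpha_j(\theta)>0\}$. This space is constant near $\theta$. We first find an optimal allocation at which every constraint with $y_j\notin Y$ is slack.

Choose a small $v\perp Y$ with $y_j^\top v\ne0$ for all $y_j\notin Y$. Moving by $\pm v$ does not change any gap with a positive multiplier. So (5) gives $T^*(\theta\pm v)\ge T^*(\theta)$. Applying (5) at $\theta\pm v$ gives the reverse inequalities. Hence

$$\bar w=\tfrac12\big(w^*(\theta+v)+w^*(\theta-v)\big)$$

has total $T$. The function $1/f_j(w)=\min\{u^\top A(w)u:y_j^\top u=1\}$ is concave. Therefore

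$$\frac1{f_j(\bar w)}\ge\frac1{(\Delta_j+y_j^\top v)^2}+\frac1{(\Delta_j-y_j^\top v)^2}\ge\frac2{\Delta_j^2},$$

with strict inequality when $y_j\notin Y$. So $\bar w$ is the required allocation.

Now let $w$ be feasible with $|w|=T+\epsilon$, where $\epsilon$ is small. By (5), $\|A(w)u_j-y_j\|\le C\sqrt\epsilon$ whenever $\alpha_j>0$. The polyhedron

$$Q=\{w'\ge0:\ |w'|=T,\ A(w')u_j=y_j\text{ whenever }\alpha_j>0\}$$

contains $w^*$. Hoffman's bound gives $w'\in Q$ with $\|w-w'\|\le C\sqrt\epsilon$.

The feasible allocations of total at most $T+1$ form a compact set on which $A\succ0$. Thus $A(w')\succ0$ and $f_j(w')\le\Delta_j^2/2+C\sqrt\epsilon$ for all $j$. If $y_j\in Y$, linearity gives $A(w')^{-1}y_j=A(w^*)^{-1}y_j$, so $w'$ satisfies constraint $j$ exactly as $w^*$ does.

By convexity, $(1-t)w'+t\bar w$ is feasible for $t=C'\sqrt\epsilon<1$ and a large enough constant $C'$. Its total is $T$, so it is optimal. If arm $i$ is not useful, this forces $w_i'=0$, and so $w_i\le C\sqrt\epsilon$. This proves (a) for small $\eta$. Monotonicity of $W_i$ extends it to $\eta\le1$.

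**Part (b).** Take a ball $U$ with $\overline U\subset\mathcal G$, and set

$$F_\eta=\begin{cases}w^*,&p=\infty,\\(1+C\eta^2)(w^*+\eta g),&p=2,\\w^*+\eta\mathbf 1,&p=1.\end{cases}$$

For $p=2$, (21) and Taylor's theorem give $f_j(w^*+\eta g)\le(1+C\eta^2)\Delta_j^2/2$ for tight $j$, uniformly on $\overline U$. Slack constraints stay slack for small $\eta$. Since $f_j$ is homogeneous of degree $-1$, $F_\eta$ is feasible. Feasibility in the other cases is immediate, and the eigenvalue bound follows by compactness.

Property 2 follows from the choice of $w^*$ and from (21). For property 3, note that each $w_i^*$ is either identically zero or positive and $C^2$ on $\overline U$. Where $w_i^*$ is zero, the same is true of $g_i$. So each $F_{\eta,i}$ is identically zero or has a logarithmic gradient bounded uniformly in small $\eta$. ∎

### D.2 Proof of Lemma C.1

Let $\lambda$ be any point outside the cell of $\theta$, and let $\Lambda_r$ be the log-likelihood ratio of $\theta$ to $\lambda$. If $\lambda$ is an instance, a change of measure gives

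$$\mathbb E_\theta[e^{-\Lambda_R}\mathbf 1\{\text{the cell of }\theta\text{ is returned}\}]\le\delta,\qquad\mathbb E_\theta e^{-\Lambda_R}\le1.$$

Every point outside the cell is a limit of instances in other cells. By Fatou's lemma, both bounds hold for all such $\lambda$.

The first bound gives $\mathbb P_\theta(L-\Lambda_R\ge z)\le e^{-z}+\delta$, which proves (a). The second bounds the same probability by $e^{L-z}$. Integrating,

$$\mathbb E_\theta(L-\Lambda_R)_+\le1+\delta L+1\le3.\tag{22}$$

Wald's identity gives $\frac12\|\theta-\lambda\|^2_{A(\mathbb E_\theta\mathbf N)}=\mathbb E_\theta\Lambda_R\ge L-3$, which is (b).

The process $(\Lambda_r^j-L)_+$ is a submartingale, and is uniformly integrable because $\mathbb E_\theta N<\infty$. By (10) and (22),

$$\sum_jq_j\mathbb E_\theta(\Lambda_r^j-L)_+\le\sum_jq_j(\mathbb E_\theta\Lambda_R^j-L+3)\le\xi/T+3 .$$

The $q_j$ are bounded below on compact subsets of $\mathcal G$, so (c) follows.

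By (10), $\sum_jq_j\Lambda_r^j\le t_r/T+M_r$, where the martingale $M_r$ is a linear function of the score. It satisfies $\mathbb E_\theta M_r^2\le C\,\mathbb E_\theta N\le CL$, including at $r=R$. The event in (e) implies $M_r>z$, so (e) follows from Chebyshev's inequality. Finally, (22) gives

$$\mathbb E_\theta(TL-N)_+\le T(3+\mathbb E_\theta|M_R|)\le C\sqrt L .$$

Since $\mathbb E_\theta|N-TL|=\mathcal E_\delta(\theta)+2\mathbb E_\theta(TL-N)_+$, this proves (d). ∎

### D.3 Proof of Lemma C.2

Drop the superscript $j$. Put $a_i=\epsilon^2a^{2^{-i}}$, so that $a\ge a_0\ge\dots\ge a_k\ge1$ and $a_{i+1}=\epsilon\sqrt{a_i}$. Condition on $\mathcal F_{r+i}$, suppose $D:=D_{r+i}\ge a_i$, and use (11).

If $h\ge D/2$, the next deficit has density at most $(2\pi D)^{-1/2}$. It then lies in $[-a_{i+1},a_{i+1}]$ with probability at most $\epsilon$. If $h<D/2$, its mean exceeds $D/2$ and its variance is below $D$. Since $a_{i+1}\le D/4$, Chebyshev's inequality bounds the same probability by $16/a_i$.

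Also $\mathbb P_\theta(D_{r+i+1}\le-a_{i+1})\le X/a_{i+1}$ by Markov's inequality. Hence

$$\mathbb P_\theta(D_{r+i}\ge a_i,\ D_{r+i+1}<a_{i+1})\le\epsilon+(X+16)/a_k .$$

Sum over $0\le i<k$ and apply Lemma C.1(a) at batch $r+k$. ∎

### D.4 Proof of Lemma C.3

Drop the superscript $j$, and write $D=D_r$ and $D'=D_{r+1}$. Let $z=\sqrt{c_0\ell/20}$. For small $\delta$, a standard normal variable exceeds $2z$ with probability at least $\pi_0:=L^{-3c_0/20}$. We use induction on $k$, with $h$ as in (11).

**Base case $k=1$.** By Lemma C.1(a), $\mathbb P_\theta(D'\ge\ell)\le3L^{-c_0}$.

Suppose $D\ge a$ and $h\le D+z\sqrt D$. If $h\le D/2$, the conditional mean of $D'$ exceeds $\ell$. Otherwise $(\ell+h-D)/\sqrt{2h}\le2z$. In both cases $\mathbb P_\theta(D'\ge\ell\mid\mathcal F_r)\ge\pi_0$. So this situation has probability at most $3L^{-c_0}/\pi_0=o(1)$.

With probability at least $c_0/2$ we therefore have $h-D>z\sqrt a$. Jensen's inequality gives $X\ge\mathbb E_\theta(D')_-\ge c_0z\sqrt a/2$, as required.

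**Inductive step $k\ge2$.** We may assume $X\le a^{1/3}$, since otherwise the conclusion already holds. Then $\mathbb P_\theta(D'\le-\sqrt a)\le L^{-c_0/6}$.

Suppose $D\ge a$ and $h>D-z\sqrt D$. Then $h\ge D/2$ and $(D-h+\sqrt a)/\sqrt{2h}\le2z$, so $\mathbb P_\theta(D'\le-\sqrt a\mid\mathcal F_r)\ge\pi_0$. This situation has probability at most $L^{-c_0/6}/\pi_0=o(1)$.

Hence, with probability at least $c_0/2$, the conditional mean of $D'$ is at least $a':=z\sqrt a$. By symmetry of the normal law, $\mathbb P_\theta(D'\ge a')\ge c_0/4$. Apply the induction hypothesis with $(r+1,k-1,a',c_0/4)$ in place of $(r,k,a,c_0)$. Since $a'/\ell$ is a constant multiple of $\sqrt{a/\ell}$, we obtain $X\ge c\,\ell\,(a/\ell)^{2^{-k}}$. ∎
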